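# Inferring causal directions far down a causal chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-geometric causal inference (IGCI) rests on the idea that every mechanism adds its own irregularities to the distribution it receives. Its justification needs a fairly regular cause, yet causes are themselves effects. We ask how much of the asymmetry between cause and effect survives when the cause is the output of $n$ independent invertible mechanisms. For non-linear mechanisms on the circle, a sample is asymptotically worth exactly one observation unless its size is exponential in $n$. For a large class of chains we find the sharp threshold, whose rate is a relative entropy. Below it, IGCI is asymptotically optimal. For linear mechanisms in $d$ dimensions, the entire distribution is worth exactly one orthonormal frame. This yields an inference rule that uses $d$ observations and is exactly minimax over all rotation-invariant priors. We compute its error exponent in closed form. It is of order $d^2$ in situations where the worst-case exponent of the trace method is at most of order $d$.

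*Keywords:* deterministic causal relations, causal chains, symmetric priors, minimax inference

## 1. Introduction

Let $Y=f(X)$ with $f$ invertible. IGCI [1, 2] decides between $X\to Y$ and $Y\to X$ by postulating that the distribution of the cause and the mechanism are chosen independently. Janzing et al. [1] derive from this postulate that irregularities, measured by relative entropy to a reference distribution, add up from cause to effect. They support the postulate by random models, among them priors on $P_X$ that are invariant under cyclic shifts or rotations. They note that the postulate can fail for concentrated inputs. In their simulations, they make a point of using causes that are effects of other variables.

These remarks are in tension. If irregularities add up, a cause with many ancestors is very irregular, so the postulate undermines its own premise along a chain. What is then left for *any* inference method to use? We answer this for both symmetries considered in [1]. It turns out that long chains approach the least favourable symmetric priors. We therefore also learn exactly how much the symmetry assumption alone can guarantee.

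Earlier guarantees concern particular statistics. Ref. [3] bounds the probability that a uniformly drawn point meets a large Jacobian, and interprets IGCI as a likelihood ratio for uniform inputs. The trace method [4, 5] is justified by concentration of measure, with failure probability $e^{-cd\epsilon^2}$ for deviations that scale with the operator norm of the input covariance. Ref. [6] gives a general group-theoretic framework, in which genericity holds on average. These works do not determine an optimal rule or an optimal error over symmetric priors. Chains of linear additive noise models have been studied for a different effect, the accumulation of explained variance [7].

Our tools come from random dynamics. It is classical that random circle maps contract almost everything to a point [8], and that the rate is a relative entropy [9]. Lemma 1 below is a simple instance. Furstenberg [10] identified the Poisson boundary of absolutely continuous random walks on semisimple groups with a flag manifold (up to a finite cover), and Lemma 6 is a form of his result. Whether the circle is the Poisson boundary of a group of circle maps is studied in [11, 12]. Those results concern the entire product of mechanisms, whereas we ask what a finite sample reveals. To our knowledge, the threshold, the minimax rule and its error bounds are new.

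| Section | Contents | Main reference |
|---|---|---|
| 3 | One observation survives; threshold for the sample size | Theorem 1 |
| 4.1, 4.2 | One frame survives; minimax inference method | Theorem 2 |
| 4.3, 4.4 | Error exponent; comparison with the trace method | Theorem 3, Lemma 7 |

Section 4 can be read without Section 3.

## 2. The value of a single observation

We write $hP$ for the image of $P$ under a map $h$, applied componentwise to samples, and $\|P-P'\|$ for total variation distance. A distribution and its density share one symbol. If the data have law $M$ under $X\to Y$ and $M'$ under $Y\to X$, and the former hypothesis has prior probability $\omega$, then the least achievable error is
$$e_\omega(M,M'):=\int\min\{\omega\,dM,\,(1-\omega)\,dM'\}.$$
Unless stated otherwise, "error" refers to $\omega=1/2$.

Let $\mathbb T=\mathbb R/\mathbb Z$, with uniform distribution $U$ and cyclic shifts $R_t(x)=x+t$ as in [1, Example 1]. A *mechanism* is an orientation-preserving $C^2$ diffeomorphism of $\mathbb T$. We identify it with a lift to $\mathbb R$ when convenient. Suppose that $Y=f(X)$, where $f$ is known, and that the distribution of the cause is drawn from a shift-invariant prior.

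If $X$ is the cause, one observation $x_1$ is uniform. If $Y$ is the cause, $f(x_1)$ is uniform, so $x_1$ has density $\overleftarrow P:=f^{-1}U=f'$. Whatever the prior, one observation thus achieves the error
$$e_\omega(f):=\int_0^1\min\{\omega,(1-\omega)f'(x)\}\,dx. \tag{1}$$
For $\omega=1/2$ the rule is to infer $X\to Y$ if $\log f'(x_1)<0$. IGCI averages $\log f'$ over the whole sample. For a uniform cause this makes the error exponentially small in the sample size. We will see that far down a chain the gain disappears.

We will use one standard fact twice. Let $S_k$ be a sum of $k$ i.i.d. real variables with finite variance whose law has a non-zero absolutely continuous component. Then the central limit theorem holds in total variation [13], and hence
$$\|\mathrm{Law}(S_k+b)-\mathrm{Law}(S_k)\|\to0\qquad\text{for every } b\in\mathbb R. \tag{2}$$

## 3. Non-linear relations in one dimension

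### 3.1. The threshold

**Definition 1 (causal chain).** *Let $\phi$ be a random mechanism. Assume that $\log\phi'$, $\log(\phi^{-1})'$ and their derivatives are bounded in absolute value by a constant $K$, and that there is no $\ell\in(0,1)$ for which $R_\ell$ almost surely commutes with $\phi$. Let $f_j:=R_{s_j}\circ\phi_j\circ R_{t_j}$, where the $\phi_j$ are copies of $\phi$, the $s_j,t_j$ are uniform, and all are independent. Put*
$$g_{s,t}:=f_t\circ\dots\circ f_{s+1},\qquad P_n:=g_{0,n}U.$$

Two rates are associated with the chain:
$$\lambda:=\mathbb E\,D(\phi U\,\|\,U)=-\mathbb E\int\log\phi',\qquad \lambda^*:=\mathbb E\,D(U\,\|\,\phi U)=-\mathbb E\int\log(\phi^{-1})'.$$
Both are positive. The first is the mean irregularity of a mechanism in the sense of [1].

We now let the cause have distribution $P_n$, and draw $m$ i.i.d. pairs with $y_i=f(x_i)$. The observer knows $f$, $n$ and the law of $\phi$, but not the $f_j$. The sample $(x_1,\dots,x_m)$ has law $M_{n,m}:=\mathbb E\,P_n^{\otimes m}$ under $X\to Y$, and law $f^{-1}M_{n,m}$ under $Y\to X$. Let $e_\omega(n,m)$ be the corresponding least error.

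We describe a sample by $x_1$ and the *offsets* $\Delta=(x_i-x_1)_{i\ge2}$, taken in $(-\frac12,\frac12]\subset\mathbb R$. By shift invariance, $M_{n,m}=U\otimes\nu_{n,m}$ in these coordinates, where $\nu_{n,m}$ is the law of $\Delta$.

We call $f$ *Möbius* if $1/f'$ is a linear combination of $1$, $\cos2\pi x$ and $\sin2\pi x$. These are the boundary maps of conformal automorphisms of the disc, a three-parameter family.

**Theorem 1 (one observation survives).** *Let $f$ be a mechanism, let $m=m_n$, and let $n\to\infty$.*

*(I) If $\limsup\frac1n\log m_n<\min\{\lambda^*,2\lambda\}$, then*
$$\|f^{-1}M_{n,m}-\overleftarrow P\otimes\nu_{n,m}\|\to0. \tag{3}$$
*Consequently $e_\omega(n,m)\to e_\omega(f)$ for every $\omega$.*

*(II) If $\liminf\frac1n\log m_n>\lambda^*$ and $f$ is not Möbius, then*
$$\limsup\int_0^1e_\omega(n,m)\,d\omega<\int_0^1e_\omega(f)\,d\omega.$$

The threshold is therefore exactly $m=e^{\lambda^*n+o(n)}$ whenever $\lambda^*\le2\lambda$. This includes two natural cases.

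First, if $\phi$ and $\phi^{-1}$ have the same law, then $\lambda^*=\lambda$. Since $D(P_n\|U)=-\int\log g_{0,n}'$, Lemma 1 below gives $D(P_n\|U)/n\to\lambda$ in probability. *The critical value of $\log m$ is then, to first order, the irregularity of the cause.*

Second, $\lambda^*\le2\lambda$ holds whenever $\phi'\le8$. Indeed, $2\lambda-\lambda^*=\mathbb E\int F(\phi')$ with $F(s)=3(s-1)-(s+2)\log s$. This function is convex on $(0,2]$ with $F(1)=F'(1)=0$, and concave on $[2,8]$ with $F(8)>0$.

**Example 1 (a mild non-linearity).** Let $\phi=f$ with $f'(x)=1+\frac12\cos2\pi x$. Then $\lambda^*\approx0.065$ and $e_{1/2}(f)=\frac12-\frac1{4\pi}$. With $e^{0.06n}$ observations, the best possible accuracy tends to about 58%.

### 3.2. The distribution of a distant descendant

**Lemma 1 (collapse of arcs).** *For each arc $I$, the length $\ell_j=|g_{0,j}I|$ converges almost surely to $0$ or $1$, the latter with probability $|I|$. For each $x$, the variables $\log f_j'(g_{0,j-1}x)$ are i.i.d. copies of $\log\phi'(t)$ with $t$ uniform, and have mean $-\lambda$. The same holds for the inverse mechanisms, with $\phi^{-1}$ and $\lambda^*$ in place of $\phi$ and $\lambda$.*

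Proof: Since $\int|\phi(I+t)|\,dt=|I|$, the sequence $\ell_j$ is a bounded martingale. Its increments have conditional variance $v(\ell_j)$, where
$$v(\ell)=\mathbb E\int(\phi(t+\ell)-\phi(t)-\ell)^2\,dt.$$
This function is continuous, and positive on $(0,1)$ by Definition 1. Since $\sum_j\mathbb E\,v(\ell_j)\le1$, the limit lies in $\{0,1\}$, and its mean is $|I|$. The second claim holds because $t_j$ is uniform and independent of the past. The inverses satisfy Definition 1 as well. $\square$

Thus $P_n$ concentrates near a point. To handle exponentially many observations, we need to control its tails and its roughness everywhere. Let $\mathrm{dist}$ be the distance on $\mathbb T$ and put $\kappa:=\min\{\lambda^*,2\lambda\}$.

**Lemma 2 (tails and roughness).** *Let $z$ be drawn from $P_n$. For every $\epsilon>0$, with probability tending to one,*
$$\sup_x\ \mathrm{dist}(x,z)\,|(\log P_n)'(x)|\le e^{\epsilon n},\qquad \int \mathrm{dist}(x,z)^2P_n(x)\,dx\le e^{-(\kappa-\epsilon)n}. \tag{4}$$

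Proof: We show that every orbit first follows a repelling orbit and then an attracting one. Let $z_0,w_n$ be uniform and independent of everything else. Put $z_j=g_{0,j}z_0$ and $w_j=g_{j,n}^{-1}w_n$, and take $z=z_n$. Fix a positive integer $q$ and a small $\delta>0$. Let $n_i=\lfloor in/q\rfloor$ for $0\le i\le q$, and let $B(x)$ be the arc of radius $\delta$ around $x$. Consider the following events.

(a) For all $0\le s\le t\le n$, the numbers $\log g_{s,t}'(z_s)$ and $\log g_{s,t}'(w_s)$ are within $n/q$ of $-\lambda(t-s)$ and $\lambda^*(t-s)$, respectively.

(b) For all $i$, both $\sum_{j=n_i}^n|g_{n_i,j}B(z_{n_i})|$ and $\sum_{j=0}^{n_i}|g_{j,n_i}^{-1}B(w_{n_i})|$ are at most $n/q$.

(c) For all $i<q$, the map $g_{n_i,n_{i+1}}$ sends the complement of $B(w_{n_i})$ into $B(z_{n_{i+1}})$.

The probability of (a) tends to one by the strong law of large numbers. The point $z_{n_i}$ is independent of the later mechanisms, and $w_{n_i}$ is independent of the earlier ones. By Lemma 1, (b) therefore fails with probability at most $4(q+1)\delta+o(1)$.

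For (c), put $G=g_{n_i,n_{i+1}}$ and divide $\mathbb T$ into $L>1/\delta$ equal arcs. With probability tending to one, one of them, say $J$, has $|GJ|\ge1-1/L$. The points $z_{n_i}$ and $w_{n_{i+1}}$ are uniform and independent of $G$. Except with probability $2/L$, we thus have $z_{n_i}\notin J$ and $w_{n_{i+1}}\in GJ$. Then $J\subset B(w_{n_i})$ and $G(\mathbb T\setminus J)\subset B(z_{n_{i+1}})$. As $L$ is arbitrary, the probability of (c) tends to one.

Assume (a)–(c). Consider any orbit $a_j=g_{0,j}a_0$ with endpoint $x=a_n$. Let $i$ be the first index with $a_{n_i}\notin B(w_{n_i})$, or $i=q$ if there is none, and put $k=n-n_i$. By (b) and (c),
$$\sum_{j\le n_{i-1}}\mathrm{dist}(a_j,w_j)\le\frac nq\quad(\text{if } i>0),\qquad \sum_{j\ge n_{i+1}}\mathrm{dist}(a_j,z_j)\le\frac nq\quad(\text{if } i<q).$$
At most $2n/q+2$ steps lie between these two ranges. Each $\log f_j'$ is bounded by $K$ and $K$-Lipschitz. Hence (a) gives, for all $s$ and large $n$,
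$$\big|\log g_{s,n}'(a_s)-\lambda^*(n_i-s)_++\lambda\min\{k,n-s\}\big|\le\eta n, \tag{5}$$
where $\eta=C/q$ and $C$ depends only on $K$. If $i<q$, the same argument bounds $g_{n_{i+1},n}'$ on all of $B(z_{n_{i+1}})$ and yields
$$\mathrm{dist}(x,z)\le e^{-\lambda k+\eta n}. \tag{6}$$
For $i=q$, (6) is trivial.

Now $\log P_n(x)=-\sum_{s<n}\log f_{s+1}'(a_s)$ and $da_s/dx=1/g_{s,n}'(a_s)$. So (5) implies
$$P_n(x)\le e^{\lambda k-\lambda^*(n-k)+\eta n},\qquad|(\log P_n)'(x)|\le Kn\,e^{\lambda k+\eta n}.$$
By (6), the supremum in (4) is at most $Kne^{2\eta n}$. The points $x$ with a given $k$ occupy length at most $2e^{-\lambda k+\eta n}$. They contribute at most
$$2e^{-2\lambda k-\lambda^*(n-k)+4\eta n}\le2e^{-\kappa n+4\eta n}$$
to the integral, and $k$ takes at most $q+1$ values. Choose $q$ with $5\eta<\epsilon$. Then (4) fails with probability at most $4(q+1)\delta+o(1)$, and $\delta$ was arbitrary. $\square$

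### 3.3. Below the threshold

Below the threshold, the sample cannot tell a mechanism from its tangent line.

**Lemma 3 (linearization).** *Let $m_n$ be as in Theorem 1(I) and $(x_1,\Delta)\sim M_{n,m}$. For every mechanism $h$,*
$$\big\|hM_{n,m}-\mathrm{Law}\big(h(x_1),\,h'(x_1)\Delta\big)\big\|\to0.$$

Proof: Choose $\epsilon>0$ with $m_ne^{-(\kappa-3\epsilon)n}\to0$. Condition on $P_n$ and on $x_1=z$, and assume (4). The offsets are then i.i.d. with density $p(x)=P_n(z+x)$ on $(-\frac12,\frac12]$.

Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put
$$v(x):=\chi(x/\rho)\left(\frac{h(z+x)-h(z)}{h'(z)}-x\right).$$
Then $|v(x)|\le Cx^2$ and $|v'(x)|\le C|x|$, where $C$ denotes constants that depend only on $h$. Choose $\rho<1/4$, independently of $z$, so small that $|v'|\le1/2$ and $\rho\max h'<1/2$. For $0\le t\le1$, the map $\theta_t=\mathrm{id}+tv$ is a diffeomorphism of the interval, and $|x|\le2|\theta_t(x)|$.

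The densities $p_t:=(p\circ\theta_t)\,\theta_t'$ satisfy, by (4),
$$|\partial_t\log p_t|=\big|(\log p)'(\theta_t)\,v+v'/\theta_t'\big|\le Ce^{\epsilon n}|\theta_t|.$$
A change of variables gives
$$\|\partial_t\sqrt{p_t}\|_2^2\le Ce^{2\epsilon n}\int x^2p(x)\,dx\le Ce^{-(\kappa-3\epsilon)n}.$$
The same bound follows for $\|\sqrt{p_1}-\sqrt p\|_2^2$. Squared Hellinger distance is subadditive over products, and $\theta_1p_1=p$. Therefore
$$\|(\theta_1p)^{\otimes(m-1)}-p^{\otimes(m-1)}\|\le\sqrt m\,\|\sqrt{p_1}-\sqrt p\|_2\to0.$$
Finally, the offsets of $(h(x_i))_i$ are $h'(z)\theta_1(\Delta_i)$ unless some $|\Delta_i|$ exceeds $\rho$. This exception has probability at most $m\rho^{-2}\int x^2p\to0$. $\square$

*Proof of Theorem 1(I):* It remains to show that the scale of the offsets carries no information. Fix $k$. The map $h=g_{n-k,n}$ is independent of $P_{n-k}$, and its law does not depend on $n$. Apply Lemma 3 at depth $n-k$ and average over $h$ by dominated convergence. This gives
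$$\|\nu_{n,m}-\mathrm{Law}(e^{S_k}\Delta')\|\to0,$$
where $\Delta'\sim\nu_{n-k,m}$. By Lemma 1, $S_k$ is independent of $\Delta'$ and is a sum of $k$ i.i.d. copies of $\log\phi'(t)$.

With positive probability, $\log\phi'$ is a non-constant $C^1$ function. The law of $\log\phi'(t)$ thus has an absolutely continuous component, and (2) applies. Letting first $n$ and then $k$ tend to infinity, we obtain
$$\|\mathrm{Law}(c\Delta)-\mathrm{Law}(\Delta)\|\to0\qquad\text{for }\Delta\sim\nu_{n,m}\text{ and every }c>0. \tag{7}$$
By Lemma 3, $f^{-1}M_{n,m}$ is within $o(1)$ of the law of $(f^{-1}(y),(f^{-1})'(y)\Delta)$, with $y$ uniform and independent of $\Delta$. Applying (7) for each $y$ and integrating proves (3). $\square$

**Corollary 1 (optimality of IGCI).** *In the regime of Theorem 1(I), with $m_n\ge2$, the error of slope-based IGCI tends to the optimal value $e_{1/2}(f)$. Moreover, for known $f$ and every fixed $m$, the minimax error over all shift-invariant priors equals $e_{1/2}(f)$.*

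Proof: The slope-based estimator [1, Eq. (31)], with differences read as arc lengths, averages values of $\log f'$ at points between consecutive observations. By (4), the fraction of observations outside any fixed neighbourhood of $x_1$ tends to zero in probability. The estimator thus differs from $\log f'(x_1)$ by $o(1)$ in probability. By (3), its excess error is, up to $o(1)$, half the $M_{n,m}$-expectation of $|f'(x_1)-1|$ on the event that the two decisions differ. This tends to zero.

For the second claim, (1) is achieved under all shift-invariant priors. The laws of $P_n$ are such priors, so Theorem 1(I) gives the matching lower bound. $\square$

### 3.4. Above the threshold

Above the threshold, the sample contains outliers all around the circle. Let $M_n^0$ be the law of $(x_i-x_1)_{i\le m}\in\mathbb T^m$ under $M_{n,m}$. Let $N(I)$ count the sample points in $I$, and set $0/0=0$.

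**Lemma 4 (outliers are spread out).** *Let $m_n$ be as in Theorem 1(II), and let $J\subset I\subset(0,1)$ be compact intervals of positive length. Under $M_n^0$, we have $\liminf\mathbb E[N(J)/N(I)]>0$.*

Proof: Let $G_n=\gamma_n\circ\dots\circ\gamma_1$ with i.i.d. copies $\gamma_j$ of $f_1^{-1}$. The density $G_n'$ has the same law as $P_n$, so we may draw the sample from it. Divide $\mathbb T$ into equal cells so small that, for every $x$, the arc $x+J$ contains a cell and $x+I$ avoids the cell of $x$.

By Lemma 1, almost surely one cell has a complement $W$ with $|G_nW|\to0$. The oscillation of $\log G_n'$ on $W$ is at most $K\sum_{j<n}|G_jW|=o(n)$. The strong law at the endpoints of the cells now gives $|G_nW|=e^{-\lambda^*n+o(n)}$. These lengths are summable, so the oscillation is in fact bounded. Hence each cell in $W$ has mass at least $\beta|G_nW|$, where $\beta>0$ is random but does not depend on $n$.

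Since $m_n|G_nW|\to\infty$, the following holds with conditional probability tending to one: $x_1\notin W$, and each cell in $W$ contains at least $\beta N(W)/2>0$ points. Then $N(x_1+J)/N(x_1+I)\ge\beta/2$. Fatou's lemma completes the proof. $\square$

For $z\in\mathbb T$, let $u_z:=R_{-f(z)}\circ f\circ R_z$. This is the mechanism as seen from $z$, and it fixes $0$.

**Lemma 5 (three fixed points).** *Let $f$ not be Möbius and let $Z\subset\mathbb T$ be dense. Then the group generated by $\{u_z:z\in Z\}$ contains an $h$ with $h(a)=a$, $h(b)=b$ and $h(c)\ne c$ for some $0<a<c<b<1$.*

Proof: The function $r=1/f'$ has a non-zero Fourier coefficient at some frequency $k\ge2$. So $\cos2\pi kx$ is a convolution of $r$ with a real trigonometric polynomial, and thus a uniform limit of finite sums $v(x)=\sum_ic_ir(x+t_i)$. Choose such a $v$ that has alternating signs at four cyclically ordered points. As $\epsilon\to0$,
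$$R_{-t}\circ f^{-1}\circ R_{\epsilon c}\circ f\circ R_t\,(x)=x+\epsilon c\,r(x+t)+o(\epsilon)$$
uniformly in $x$. Composing such maps gives $h=\mathrm{id}+\epsilon v+o(\epsilon)$. For small $\epsilon$, the function $h-\mathrm{id}$ alternates in sign at the four points. After conjugating by a shift, we may assume that $h(0)=0$ and that the four points lie in $(0,1)$.

The map $h$ is a word in $f^{\pm1}$ and shifts. Replace each letter $g$, acting at the current image $z$ of $0$, by $R_{-g(z)}\circ g\circ R_z$. Since $h(0)=0$, this does not change the product. It expresses $h$ as a product of maps $u_z^{\pm1}$. Moving these finitely many $z$ slightly into $Z$ preserves the alternating signs. Take $c$ to be the second of the four points, and $a,b$ to be fixed points between it and its two neighbours. $\square$

*Proof of Theorem 1(II):* Condition on $x_1=z$ and shift the sample by $-z$. Its law is $M_n^0$ under $X\to Y$ and $u_z^{-1}M_n^0$ under $Y\to X$. Let $p,q$ be densities of these laws with respect to a common measure, and put $s=f'(z)$. We have
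$$\int_0^1\min\{\omega p,(1-\omega)sq\}\,d\omega=\frac{spq}{2(p+sq)}.$$
The identity $(p+sq)(sp+q)=s(p-q)^2+(1+s)^2pq$ and the Cauchy–Schwarz inequality give
$$\frac s{1+s}-\int\frac{spq}{p+sq}=\frac{s^2}{(1+s)^2}\int\frac{(p-q)^2}{p+sq}\ \ge\ \frac{s^2}{(1+s)^3}\Big(\int|p-q|\Big)^2.$$
Integrating over $z$, we find a constant $c_f>0$ with
$$\int_0^1\big(e_\omega(f)-e_\omega(n,m)\big)\,d\omega\ \ge\ c_f\int_0^1\|u_zM_n^0-M_n^0\|^2\,dz.$$

Suppose the claim fails. Then, along a subsequence, $\|u_zM_n^0-M_n^0\|\to0$ for almost every $z$. The mechanisms $h$ with $\|hM_n^0-M_n^0\|\to0$ along this subsequence form a group. It therefore contains an $h$ as in Lemma 5.

Let $I=[a,b]$, and let $J$ be a compact interval strictly between $c$ and $h(c)$. The intervals $h^jJ$ are disjoint subsets of $I=h^jI$. For each $j$, the expectations of $N(h^jJ)/N(I)$ and $N(J)/N(I)$ differ by $o(1)$. The former sum to at most one over $j$, so $\mathbb E[N(J)/N(I)]\to0$ along the subsequence. This contradicts Lemma 4. $\square$

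## 4. Linear relations in several dimensions

Now let $Y=AX$ with an invertible $d\times d$ matrix $A$ and $d\ge2$, as in [1, Section 4.5]. A *symmetric prior* is an $O(d)$-invariant distribution on the probability densities on $\mathbb R^d$. We assume neither Gaussianity nor finite moments, and the two causal hypotheses may use different priors.

### 4.1. Inference method

Write an invertible matrix as $G=Q(G)T(G)$, with $Q(G)$ orthogonal and $T(G)$ upper triangular with positive diagonal. Thus $T(G)_{kk}$ is the length of the $k$-th Gram–Schmidt residual of the columns of $G$.

**Frame rule:** *Let $\mathbf x$ and $\mathbf y$ be the matrices whose columns are the first $d$ observations of $X$ and $Y$. Put*
$$C:=\sum_{k=1}^d(2k-d-1)\log\frac{T(\mathbf y)_{kk}}{T(\mathbf x)_{kk}}.$$
*Infer $X\to Y$ if $C<0$, and $Y\to X$ otherwise.*

Since $T(A\mathbf x)=T(AQ(\mathbf x))\,T(\mathbf x)$, we have $C=\log J_A(Q(\mathbf x))$, where
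$$J_A(Q):=\prod_{k=1}^dT(AQ)_{kk}^{\,2k-d-1}.$$
We will see that $J_A$ is the Jacobian of the action of $A$ on orthonormal frames. The rule is therefore the one-observation rule of Section 2, applied on the space of frames. With $dQ$ the Haar probability measure, define
$$e(A):=\tfrac12\int\min\{1,J_A(Q)\}\,dQ.$$

### 4.2. Optimality

Let $A_1,A_2,\dots$ be independent matrices with i.i.d. standard Gaussian entries. Put $G_n=A_n\cdots A_1$ and $P_n=G_nP_0$, where $P_0$ is any fixed density. For $n\ge1$, the law of $P_n$ is a symmetric prior.

**Theorem 2 (one frame survives).**

*(I) For all symmetric priors, the frame rule has error exactly $e(A)$. For equal prior odds, the conditional probability of $X\to Y$ given $C$ is $1/(1+e^C)$.*

*(II) If the cause has distribution $P_n$, the least error of an observer who knows $A$ and $P_{X,Y}$ exactly tends to $e(A)$ as $n\to\infty$.*

*Hence the frame rule is minimax over symmetric priors for every sample size $m\ge d$, and no rule with access to the exact distribution has a smaller worst-case error.*

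**Lemma 6 (the triangular factor forgets).** *Let $T_n=T(G_n)$. For every upper triangular $b$ with positive diagonal, $\|\mathrm{Law}(bT_n)-\mathrm{Law}(T_n)\|\to0$.*

Proof: We have $T_n=B_n\cdots B_1$ with i.i.d. factors $B_j=T(A_jQ(G_{j-1}))$. By Bartlett's decomposition [14], the entries of $B_j$ are independent, standard Gaussian above the diagonal, and $\chi_{d-k+1}$-distributed at position $(k,k)$.

First let $b$ be unipotent, that is, have unit diagonal. Write $T'=B_n\cdots B_2=\Lambda_nN_n$ with $\Lambda_n$ diagonal and $N_n$ unipotent. For $k<l$, the ratio $(\Lambda_n)_{ll}/(\Lambda_n)_{kk}$ almost surely decays exponentially, by the strong law. The matrices
$$N_nN_{n-1}^{-1}=\Lambda_{n-1}^{-1}\,\mathrm{diag}(B_n)^{-1}B_n\,\Lambda_{n-1}$$
thus tend to $\mathbf I$ exponentially fast, because the entries of $\mathrm{diag}(B_n)^{-1}B_n$ grow subexponentially. So $N_n$ converges, and
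$$b_n:=T'^{-1}bT'=N_n^{-1}(\Lambda_n^{-1}b\Lambda_n)N_n\to\mathbf I.$$
Now $bT_n=T'b_nB_1$ and $T_n=T'B_1$, where $B_1$ has a density and is independent of $T'$. The claim follows from continuity of translations in $L^1$.

For general $b$, write $T_n=ST_{n-k}$, where $S$ is the product of the last $k$ factors. Apply (2) to the logarithm of each diagonal entry. This couples $S$ with a copy $\tilde S$, independently of $T_{n-k}$, so that $bS$ and $\tilde S$ have the same diagonal except with a probability $\eta_k\to0$. When the diagonals agree, $bS=\tilde SN$ with $N$ unipotent. By the first case, the upper limit of the distance is at most $\eta_k$. $\square$

*Proof of Theorem 2:* (I) In the coordinates $G=QT$, Lebesgue measure is proportional to $\prod_kT_{kk}^{d-k}\,dQ\,dT$ [14]. Left multiplication by $A$ sends $(Q,T)$ to $(Q(AQ),BT)$ with $B=T(AQ)$. It multiplies Lebesgue measure by $|\det A|^d=\prod B_{kk}^d$. The map $T\mapsto BT$ contributes the factor $\prod B_{kk}^{d-k+1}$, and the weight contributes $\prod B_{kk}^{d-k}$. The diffeomorphism $Q\mapsto Q(AQ)$ thus has Jacobian $J_A$.

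Under $X\to Y$, the frame $Q(\mathbf x)$ is Haar distributed. Under $Y\to X$, the frame $Q(\mathbf y)$ is, so $Q(\mathbf x)$ has density $J_A$. Hence $e^C$ is the likelihood ratio of the frame, and both claims follow.

(II) Give the observer even the matrix that transforms $P_0$ into $P_X$. It is $G_n$ under $X\to Y$ and $A^{-1}G_n$ under $Y\to X$. The frame $Q_n=Q(G_n)$ is Haar distributed and independent of $T_n$. The factors of $A^{-1}G_n$ are $Q(A^{-1}Q_n)$ and $T(A^{-1}Q_n)T_n$. Apply Lemma 6 conditionally on $Q_n$. Up to $o(1)$ in total variation, the two laws are then $dQ\otimes\mathrm{Law}(T_n)$ and $J_A\,dQ\otimes\mathrm{Law}(T_n)$, whose least error is $e(A)$. Conversely, an observer who knows $P_{X,Y}$ can simulate the frame rule. $\square$

Part (I) provides a confidence value that is calibrated under every symmetric prior. The same logistic formula is known from guessing the arrow of time in thermodynamics [15].

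### 4.3. The error probability

Let $e^{a_1},\dots,e^{a_d}$ be the singular values of $A$. With $\psi(t):=\log(\sinh t/t)$ and $\psi(0):=0$, put
$$\Phi(A):=\tfrac12\sum_{i<j}\psi(a_i-a_j),\qquad V(A):=\sum_{i<j}(a_i-a_j)^2.$$

**Theorem 3 (minimax error exponent).** *For every $d\ge2$ and every invertible $A$,*
$$\tfrac12\exp\Big(-\Phi-\sqrt{V/6}\Big)\ \le\ e(A)\ \le\ \tfrac12\exp\Big(-\big(1-\tfrac1d\big)\Phi\Big). \tag{8}$$
*In particular, $-\log e(A)\sim\Phi(A)$ along any sequence with $d\to\infty$ and $\Phi(A)\to\infty$.*

The related integral $\int\sqrt{J_A}\,dQ$ is Harish-Chandra's $\Xi$-function. Its classical sharp estimate [16] has constants that depend on $d$, whereas we need uniformity in $d$. We use interlacing arrays, which also underlie the integral representation of spherical functions in [17].

Proof: By continuity we may assume that the $a_i$ are distinct. Let $H=Q^T\mathrm{diag}(a)Q$ with $Q$ Haar distributed. Let $b^k$ list the eigenvalues of its leading $k\times k$ block, so that $b^d=a$. The array $b=(b^1,\dots,b^{d-1})$ has the density [18]
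$$\pi(b)=c_d\prod_{k=2}^d\ \prod_{i<j}|b_i^{k-1}-b_j^{k-1}|\ \prod_{i,j}|b_i^k-b_j^{k-1}|^{-1/2} \tag{9}$$
on the set where consecutive rows interlace. The constant $c_d$ depends only on $d$.

Let $\tilde\pi$ be the density of the array formed by half the logarithms of the eigenvalues of the leading blocks of $e^{2H}$. Write $\Sigma_k=\sum_ib_i^k$, with $\Sigma_0=0$, and put
$$Z(b):=\sum_k(2k-d-1)(\Sigma_k-\Sigma_{k-1})=(d-1)\Sigma_d-2\sum_{k<d}\Sigma_k.$$
The matrix $e^{2H}$ has the law of $Q^TA^TAQ$, whose $k$-th leading minor is $\prod_{i\le k}T(AQ)_{ii}^2$. Under $\tilde\pi$, the variable $Z$ therefore has the law of $\log J_A(Q)$. Under $\pi$, it equals $\sum_k(2k-d-1)H_{kk}$.

*Comparing the densities.* For finitely supported signed measures, define $\langle\sigma,\sigma'\rangle=\iint\psi(x-y)\,d\sigma(x)\,d\sigma'(y)$. Let $\mu_k=\sum_i\delta_{b_i^k}$, $\mu_0=0$ and $\sigma_k=\mu_k-\mu_{k-1}$. Apply (9) to $e^{2H}$, using
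$$|e^{2u}-e^{2v}|=2|u-v|\,e^{u+v+\psi(u-v)},\qquad d(e^{2u})=2e^{2u}du.$$
The powers of $2$ cancel, and the $k$-th factor of (9) is multiplied by
$$\exp\Big(\tfrac k2\Sigma_{k-1}-\tfrac{k-1}2\Sigma_k-\tfrac12\langle\sigma_k,\mu_{k-1}\rangle\Big).$$
Summed over $k$, the linear terms give $-Z/2$. The remaining terms give $-\frac12\sum_{l<k}\langle\sigma_k,\sigma_l\rangle$. Since $\sum_k\sigma_k=\mu_d$ and $\langle\mu_d,\mu_d\rangle=4\Phi$, we obtain
$$\tilde\pi=\pi\,e^{-Z/2-\Phi+W},\qquad W:=\tfrac14\sum_k\langle\sigma_k,\sigma_k\rangle.$$
Consequently,
$$e(A)=\tfrac12\,e^{-\Phi}\,\mathbb E_\pi\,e^{-|Z|/2+W}. \tag{10}$$

*Bounding $W$.* By interlacing, the distribution function $F_k$ of $\sigma_k$ takes only the values $0$ and $1$. For $x<y$ we have $\psi(y-x)=\iint_{x<u<v<y}\psi''(v-u)\,du\,dv$, and $\psi''(t)=t^{-2}-\sinh^{-2}t\ge0$. Hence
$$\langle\sigma_k,\sigma_k\rangle=2\iint_{u<v}\psi''(v-u)\,F_k(u)\,(1-F_k(v))\,du\,dv\ \ge\ 0.$$
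On the other hand, Euler's product for $\sinh$ gives
$$\psi(t)=\sum_{j\ge1}\log\Big(1+\frac{t^2}{\pi^2j^2}\Big)=2\int_0^\infty\frac{1-\cos\xi t}{\xi\,(e^{\pi\xi}-1)}\,d\xi,$$
where in this display $\pi$ is the usual constant. So $\langle\sigma,\sigma\rangle\le0$ whenever $\sigma$ has total mass zero. Applying this to each $\sigma_k-\mu_d/d$ and summing yields $\sum_k\langle\sigma_k,\sigma_k\rangle\le\langle\mu_d,\mu_d\rangle/d$. Thus
$$0\le W\le\Phi/d.$$
Together with (10), this proves the upper bound in (8).

*The lower bound.* Under the density $\pi$ we have $Z=\mathrm{tr}(\Gamma H)$, where $\Gamma=\mathrm{diag}(2k-d-1)$ is traceless and $\mathrm{tr}\,\Gamma^2=d(d^2-1)/3$. The traceless part of $H$ has squared norm $V/d$. Traceless symmetric matrices form an absolutely irreducible representation of $O(d)$ of dimension $(d-1)(d+2)/2$. Schur orthogonality gives
$$\mathbb E_\pi Z^2=\frac{2(d+1)}{3(d+2)}\,V\le\frac23V.$$
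Jensen's inequality in (10), with $W\ge0$, proves the lower bound.

*Asymptotics.* Let $R=\max a_i-\min a_i$. Since $\psi(t)\ge ct^2/(1+|t|)$ for an absolute constant $c>0$, we have $V=O((1+R)\Phi)$. At least $d-1$ pairs satisfy $|a_i-a_j|\ge R/2$, so $R=O(1+\Phi/d)$. Hence $V=O(\Phi+\Phi^2/d)=o(\Phi^2)$. $\square$

### 4.4. Comparison with rules based on traces

For given $A$, both the trace method [4] with forced decisions and IGCI with isotropic Gaussians as reference [1] compare $\mathrm{tr}\,\Sigma_Y/\mathrm{tr}\,\Sigma_X$ with a threshold. Here $\Sigma_X$ and $\Sigma_Y$ are the covariance matrices.

**Lemma 7 (worst case for trace ratios).** *Even with exact covariances, every such rule has worst-case error over symmetric priors at least*
$$\tfrac14\,|\det A|\,\big(\mathrm{tr}(A^TA)/d\big)^{-d/2}.$$

Proof: If $A$ is a multiple of an orthogonal matrix, the ratio is constant and the error is $1/2$. Otherwise, let the cause be a centred Gaussian with covariance $vv^T+\eta\mathbf I$, where $v$ is a uniform unit vector, and let $\eta\to0$. The ratio converges to $|Au|^2$ for a random unit vector $u$. This vector is uniform under $X\to Y$ and has density $j(u)=|\det A|\,|Au|^{-d}$ under $Y\to X$. Since $|Au|$ has no atoms, the limiting error is at least $\frac12\int\min\{1,j\}\ge\frac14(\int\sqrt j)^2$. Jensen's inequality and $\int|Au|^2du=\mathrm{tr}(A^TA)/d$ finish the proof. $\square$

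**Example 2 (size of the gain).** Let half of the singular values equal $1$ and the other half equal $s>1$. The frame rule has error exponent asymptotic to $d^2\psi(\log s)/8$. The worst-case exponent of any rule in Lemma 7 is $O(d)$.

For $A=\mathrm{diag}(2,1,\dots,1)$, those rules have worst-case error at least $\frac12e^{-3/2}>0.11$ in every dimension. The frame rule has error at most $\frac12e^{-0.039(d-2)}$ under every symmetric prior.

## 5. Discussion

In both models, the asymmetry between cause and effect persists along a chain, but it shrinks to the part that symmetry alone guarantees. In one dimension this is a single observation, and IGCI extracts all of it. In the linear case it is a frame. A frame has $d(d-1)/2$ degrees of freedom, whereas a trace ratio sees only one direction in the worst case. This accounts for the difference between the exponents $d^2$ and $d$.

The results have several limits. If $\lambda^*>2\lambda$, Theorem 1 leaves open the rates between $2\lambda$ and $\lambda^*$. Above the threshold we prove a strict gain on average over the prior odds, but not that the error vanishes, and we make no claim for Möbius $f$. All relations are noiseless. The frame rule uses small Gram–Schmidt residuals, so we expect it to be sensitive to noise. Since noise removes irregularities, it could also keep the distributions along a chain from collapsing. How many observations a sample is worth in a noisy chain remains open.
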